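# Which MIN/MAX Inference Nets Can Be Refined Efficiently?

Claude

*Autonomous unpublished manuscript*

Keywords: Knowledge base refinement, certainty factors, inference nets, monotone Boolean functions, parameterized complexity, NP-Completeness.

## Abstract

Valtorta showed that fitting rule strengths to cases is NP-Hard even in very shallow MIN/MAX inference trees. Since depth does not explain the difficulty, we ask which feature of the topology does. We consider acyclic MIN/MAX nets with one output and a strength in [0,1] at each input, and cases to be fitted within a fixed tolerance 0 < e < 1/2. The answer is the *defect* d, which counts the inputs that keep the net from being a chain. Assuming FPT ≠ W[1], a recursively enumerable class of nets admits polynomial-time synthesis if and only if its defect is bounded. Assuming the Exponential Time Hypothesis, the best exponent of the running time is Θ(d) for every tree of large defect. For general nets it lies between Ω(log d) and d + O(1), and both orders of growth occur. These lower bounds persist when good estimates of the strengths are given. For classes of trees closed under pruning, we prove a P versus NP-Complete dichotomy that also holds for exact fitting. The main tool is a structure theorem for monotone Boolean functions.

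## 1. Introduction

Suppose that a knowledge engineer and an expert have agreed on the wiring of a rule base. Solved cases keep arriving, and the strengths of the rules must be tuned to them. The engineer knows that tuning is intractable for some rule bases. She wants to know whether it is intractable for hers, and what she would have to change in the wiring to make it easy.

Valtorta [14] lists chains, trees, and acyclic graphs as the possible topologies of an inference net. He proves that strength synthesis is NP-Complete for a single MIN box fed by two MAX boxes. He concludes that depth is not the source of the difficulty, and sees little room for further topological restrictions. This leaves the engineer's question open: *exactly which topologies are tractable?*

We answer it for MIN/MAX nets with strengths at the inputs, when cases are to be fitted within a fixed positive tolerance. Under standard complexity assumptions, the tractable topologies are those within a bounded number of inputs of being chains. The algorithm for these nets is assembled from known ideas. The substance of the paper is the converse: no other arrangement of boxes helps, however deep it is and however much it shares intermediate conclusions. We prove that every net that is far from a chain contains a large configuration generalizing the one in Valtorta's reduction.

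Section 2 defines the model and the defect. Section 3 gives the algorithm. Section 4 identifies the configurations that cause hardness. Section 5 proves that they are unavoidable and derives the classification. Section 6 sharpens it for trees. Section 7 discusses related work and open problems.

## 2. A model of a net and a measure of its shape

A *net* is an acyclic network of MIN and MAX boxes with inputs V = {1,…,n} and one output. It computes a function f from [0,1]ⁿ to [0,1]. Input i has a *strength* s_i in [0,1], and the output on a vector x of certainty factors is f(s_1x_1,…,s_nx_n). In a tree, strengths on internal lines would add nothing, because they can be multiplied into the strengths at the inputs (Valtorta [14]). In other nets, placing the strengths at the inputs is a restriction.

A *case* is a pair (x,y), where y and the entries of x are rationals in [0,1]. Fix a rational *tolerance* e with 0 ≤ e < 1/2. Strengths *fit* the case if the output on x is within e of y. Each class 𝒩 of nets defines a problem.

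**Problem name:** Input Strength Synthesis, IS(𝒩).

**Problem instance:** A net, promised to belong to 𝒩; a list of m cases.

**Question:** Does some vector of strengths fit all the cases?

In the *refinement* version, the instance also contains an estimate of the strengths. If the cases can be fitted, the estimate is promised to be within a fixed ε > 0 of a fitting vector in every coordinate. The *exponent* τ(N) of a net N is the infimum of the numbers t ≥ 0 such that IS({N}) can be solved in time O(L^t) on instances of length L.

Let F be the restriction of f to {0,1}ⁿ. A *minterm* is a minimal set of inputs that forces F = 1 when set to 1. A *maxterm* is a minimal set that forces F = 0 when set to 0. Both are called *terms*, and a term is always considered together with its kind. An input is *relevant* if it belongs to a term. For distinct inputs, write a ∧ b if some minterm contains both, and a ∨ b if some maxterm contains both. In general a pair may satisfy both relations, or neither. *Duality* exchanges MIN with MAX and minterms with maxterms.

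We use three standard facts.

**(F1)** f(v) = max_M min_{i∈M} v_i = min_C max_{i∈C} v_i, where M ranges over the minterms and C over the maxterms.

**(F2)** Every minterm meets every maxterm. Every relevant input a has a minterm M_a and a maxterm C_a with M_a ∩ C_a = {a}.

**(F3)** If G is obtained from F by fixing some inputs to 0 or 1, every term of G is contained in a term of F of the same kind.

A *decomposition* of a net is a partition (K,A,B) of V such that every minterm contains at most one input of A and every maxterm contains at most one input of B. Parts may be empty. The *defect* d(N) is the least size of K in a decomposition.

A *chain* is built from the constant 0 or 1 by repeatedly taking the MAX or the MIN with a new input. The next lemma explains why the defect is a distance from chains.

**Lemma 1.** A partition (K,A,B) is a decomposition if and only if every way of fixing the inputs of K to 0 or 1 leaves a function computed by a chain whose MAX boxes take their new inputs from A and whose MIN boxes take theirs from B.

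**Proof**

Let (K,A,B) be a decomposition, and let G be a nonconstant function obtained by fixing K and possibly other inputs. Evaluate G with the remaining inputs of A set to 1 and those of B set to 0. If the value is 1, then G has a minterm inside A. By (F3) it is a singleton {a}, so G is the MAX of a and the restriction of G to a = 0. The value 0 is dual. Induction gives the chain.

Conversely, by induction, each minterm of such a chain has at most one input of A. If M is a minterm of F, then M∖K is a minterm of the function obtained by fixing M ∩ K to 1 and the rest of K to 0. Hence |M ∩ A| ≤ 1. Maxterms are dual.

(End of proof.)

## 3. An algorithm for nets of small defect

The *candidates* for s_i are 0 and those ratios (y−e)/x_i, over cases with x_i > 0, that lie in [0,1]. There are at most m+1 of them. Rounding s_i down to a candidate preserves every true inequality s_ix_i ≥ y−e or s_ix_i ≤ y+e. By (F1), it therefore suffices to consider candidates. In particular, IS is in NP.

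**Theorem 1.** For every tolerance and every k, nets of defect at most k can be fitted, or the cases shown to be unfittable, in time (n(m+1))^k times a fixed polynomial in the length of the instance. A decomposition need not be given.

**Proof**

We keep a list E_i of candidates for each input. Let l and u be the vectors of the smallest and largest entries of the lists. Delete v from E_i if, on some case,

- the strengths u, with u_i replaced by v, give an output below y−e, or
- the strengths l, with l_i replaced by v, give an output above y+e.

*Filtering* repeats this, updating l and u, until a list is empty or nothing can be deleted. It takes polynomial time. By monotonicity, it discards no fitting vector drawn from the lists.

We may assume k ≤ n. For each set K of k inputs and each choice of candidates for them, do the following.

1. Give each input of K the list containing only its chosen value. Give every other input its full list. Filter, and abandon the choice if a list becomes empty.
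2. For i = 1,…,n, find a value v in E_i such that replacing E_i by {v} and filtering leaves all lists nonempty, and keep the resulting lists. Abandon the choice if there is no such v.
3. Return the vector that remains.

A returned vector has survived filtering, so it fits the cases.

Now let (K,A,B) be a decomposition with |K| = k. Suppose that the lists are filtered, nonempty, and singletons on K. We claim that the vector s that equals u on A ∪ K and l on B fits all cases.

Take a case (x,y) and a maxterm C. If C contains an input b of B, let w be u with u_b replaced by l_b. Otherwise let w = u. Since nothing can be deleted, w gives an output of at least y−e, so max_{i∈C} w_ix_i ≥ y−e. But w and s agree on C. As C was arbitrary, (F1) shows that s gives an output of at least y−e. The upper bound is dual.

Suppose that the cases can be fitted. Then step 1 succeeds for this K and some choice of values. By the claim, step 2 always finds a value.

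(End of proof.)

Consequently τ(N) ≤ d(N) + c for an absolute constant c.

## 4. Alternating cycles make refinement hard

In this section e > 0. A *lower clause* says that s_i ≥ θ_i for some i in S, where S is a nonempty subset of a maxterm. An *upper clause* says that s_i ≤ θ_i for some i in S, where S is a nonempty subset of a minterm. The θ_i are rationals in [1/2,1].

**Lemma 2.** Every clause has a case with the following property: strengths exceeding 1/2 at all relevant inputs fit the case if and only if they satisfy the clause. For a lower clause, all strengths that fit the case satisfy the clause.

**Proof**

For a lower clause in the maxterm C, let x_i be e/θ_i on S, 0 on C∖S, and 2e elsewhere. Let y = 2e. The output is at most 2e, so the case is fitted exactly when the output is at least e. By (F1) applied to C, this implies the clause. Every other maxterm has an input outside C, which gives the converse when the strengths exceed 1/2.

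For an upper clause in the minterm M, let x_i be e/θ_i on S, 2e on M∖S, and 0 elsewhere. Let y = 0. The output is min_{i∈M} s_ix_i. When the strengths exceed 1/2, this is at most e exactly when the clause holds.

(End of proof.)

An *alternating cycle* is a sequence of distinct inputs z_1,…,z_{2r}, with r ≥ 1, such that

z_1 ∧ z_2, z_2 ∨ z_3, …, z_{2r−1} ∧ z_{2r}, z_{2r} ∨ z_1.

A term *reads* the cycle if it contains an input in an odd position and an input in an even position. We shall store an integer in each cycle and use terms to test the stored values.

For a graph H on {1,…,q}, an instance of CSP(H) specifies a domain {1,…,h} and a set of forbidden pairs of values for each edge of H. It asks for values v_1,…,v_q that avoid all forbidden pairs.

**Lemma 3.** Let Z_1,…,Z_q be disjoint alternating cycles of N. Suppose that, for each edge ij of H, some term reads both Z_i and Z_j. Then CSP(H) reduces to IS({N}), and to its refinement version. The reduction takes time O(h³), with a constant that is computable from N.

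**Proof**

We may take ε rational and less than 1/4. For an input z on a cycle, define w_z by

s_z = 3/4 + εw_z/(h+1) in odd positions, s_z = 3/4 − εw_z/(h+1) in even positions.

Impose the following clauses.

(a) Require 3/4 − ε ≤ s_i ≤ 3/4 + ε at every relevant input, and 1 ≤ w_z ≤ h on the cycles. By (F2), each of these bounds is a clause with |S| = 1.

(b) Whenever z′ follows z on a cycle, and for k = 0,…,h−1, require "w_z ≤ k or w_{z′} ≥ k+1". This is an upper clause if z is in an odd position, and a lower clause otherwise.

(c) Let (k,k′) be forbidden for the edge ij, and let T read both cycles. Choose in T an odd input a and an even input b of Z_i, and an odd input a′ and an even input b′ of Z_j. If T is a maxterm, impose the lower clause

w_a ≥ k+1 or w_b ≤ k−1 or w_{a′} ≥ k′+1 or w_{b′} ≤ k′−1.

If T is a minterm, exchange a with b and a′ with b′. This gives an upper clause.

Translate the clauses into cases by Lemma 2. The lower clauses in (a) force all relevant strengths above 1/2, so the cases are fitted exactly when all clauses hold.

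Taking k = ⌈w_z⌉−1 in (b) gives w_{z′} ≥ ⌈w_z⌉. Going around Z_i, we find that w has a single integer value v_i on that cycle. The clauses (c) then say that the v_i avoid the forbidden pairs. Conversely, a solution of CSP(H) satisfies all clauses if we put w = v_i on Z_i and s = 3/4 off the cycles.

The estimate is 3/4 at every input. For fixed N there are O(h²) cases, each of length O(log h).

(End of proof.)

CSP(H) is the colorful subgraph problem in different notation. The Exponential Time Hypothesis (ETH) says that, for some γ > 0, 3-SAT on r variables cannot be solved in time O(2^{γr}). Curticapean et al. [4, Theorem 1.4] prove that, under ETH, there is a universal α > 0 such that for no fixed H of average degree Δ can the problem be solved in time O(h^{αΔ}). Under ETH, the hypotheses of Lemma 3 therefore give

τ(N) ≥ αΔ/3 − 1.  (1)

## 5. The classification of acyclic nets

A *link* from a term T to a term T′ is a sequence of distinct inputs z_1,…,z_r, with 1 ≤ r ≤ 4, for which there are terms T = T_0, T_1,…,T_r = T′ of alternating kinds with z_i ∈ T_{i−1} ∩ T_i. We allow T = T′. The *linkage* λ(N) is the largest number of pairwise disjoint links with the same two end terms. By (F2), λ ≥ 1.

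In MIN(MAX(a_1,…,a_r), MAX(b_1,…,b_r)), the net of Valtorta's reduction, the pairs a_i, b_i are disjoint links between the two maxterms. The next theorem shows that every net of large defect has many such links.

**Theorem 2.** Every net satisfies λ − 2 ≤ d ≤ 2^{430λ}.

The constant has not been optimized. An example below shows that the exponential is necessary.

Fix M_a and C_a as in (F2). Call a set I of relevant inputs *separated* if b ∉ M_a ∪ C_a for all distinct a, b in I.

**Lemma 4.** A separated set has at most 2^{106λ} elements.

**Proof**

Let I be separated and nonempty. For each a in I, choose three maximal families of disjoint links: from C_a to M_a, from C_a to C_a, and from M_a to M_a. Let U_a be the set of inputs used in them. Then |U_a| ≤ t, where t = 12λ, and *every link of these three types meets U_a*.

For distinct a, b in I, put P_{ab} = M_a ∩ C_b. This set is nonempty by (F2), and it is disjoint from I because I is separated.

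*Step 1.* Color the inputs 0 or 1 independently and uniformly. Keep a if all of (U_a ∩ M_a)∖{a} has color 1 and all of (U_a ∩ C_a)∖{a} has color 0. Each a is kept with probability at least 2^{−t}. Hence some coloring keeps a set J with |J| ≥ 2^{−t}|I|. No input has both colors, so

P_{ab} ∩ U_a ∩ U_b = ∅ for distinct a, b in J.  (2)

*Step 2.* Call an input *contested* if it lies in P_{ab} for some distinct a, b in the current J. Suppose that a contested input z lies in U_c for at least |J|/64 elements c of J. Since z ∉ I, each such c has z ∉ M_c or z ∉ C_c. Replace J by the larger of these two classes of elements c. Now z is no longer contested, and it lies in U_c for every remaining c.

Repeat this as long as possible. There are at most t rounds, since each uses a new element of every surviving U_c. Each round keeps at least 1/128 of J. At the end, |J| ≥ 256^{−t}|I|, and every contested input lies in U_c for fewer than |J|/64 elements c of J.

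We shall show that |J| ≤ 72t. This gives |I| ≤ 864λ·2^{96λ} ≤ 2^{106λ}. Suppose, then, that |J| > 72t.

*Step 3.* Choose Q_{ab} ⊆ P_{ab} of size min(2,|P_{ab}|). We claim that J has four distinct elements such that, for all distinct a, b, c among them,

a ∉ U_b and Q_{ab} ∩ U_c = ∅.  (3)

Draw four elements independently and uniformly. The probability that two coincide, or that the first condition fails, is at most (6+12t)/|J| < 1/4. The probability that they are distinct and the second condition fails is at most 24·2/64 = 3/4. This proves the claim.

*Step 4.* Call one of the four elements o, and let a be another. Take z in Q_{oa} and z′ in Q_{ao}. They are distinct, because M_a ∩ C_a = {a}. Thus z, o, z′ is a link through the terms C_a, M_o, C_o, M_a. It meets U_a, and o ∉ U_a. So U_a meets Q_{oa} or Q_{ao}.

Two of the three elements other than o, say a and b, satisfy the same alternative. Duality exchanges the alternatives, so we may assume that there are

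p ∈ Q_{ao} ∩ U_a and q ∈ Q_{bo} ∩ U_b.

By (2), neither p nor q is in U_o. By (3), p ∉ U_b, so p ≠ q. Hence a, b, p, q are four distinct inputs outside U_o, with p ∈ M_a ∩ C_o and q ∈ M_b ∩ C_o. We obtain a contradiction by finding a link from C_o to C_o that avoids U_o.

*Step 5.* Suppose that Q_{ba} contains some z ≠ q. Then z ≠ p, since z ∈ C_a and p ∈ M_a∖{a}. So p, a, z, q is a link through C_o, M_a, C_a, M_b, C_o. By (3) it avoids U_o, which is impossible. Therefore Q_{ba} = {q}, and so P_{ba} = {q}. Symmetrically, P_{ab} = {p}.

It follows that (M_a ∪ M_b) ∩ (C_a ∪ C_b) = {a,b,p,q}. The terms M_a, M_b, C_a, C_b meet this set in {a,p}, {b,q}, {a,q}, {b,p}, respectively. Fix every other input to 1 if it belongs to M_a ∪ M_b, and to 0 otherwise. The resulting function G satisfies

G = 1 if a = p = 1 or b = q = 1, and G = 0 if a = q = 0 or b = p = 0.

Evaluate G at p = q = 1, a = b = 0.

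- If the value is 1, then {p,q} is a minterm of G. By (F3), p ∧ q, so p, q is a link from C_o to C_o.
- If the value is 0, then {a,b} is a maxterm of G. By (F3), a ∨ b, so p, a, b, q is a link from C_o to C_o.

Both links avoid U_o, a contradiction.

(End of proof.)

**Proof of Theorem 2**

Put β = 2^{106λ} and δ = 1/(2β²).

For every probability distribution μ on the relevant inputs, some a has μ(M_a ∪ C_a) ≥ δ. Otherwise, draw β+1 inputs independently from μ. The probability that some draw lies in M_a ∪ C_a for another draw a is less than β(β+1)δ ≤ 1. When this does not happen, the draws are distinct and separated, contrary to Lemma 4.

By the minimax theorem, there is therefore a distribution π on the relevant inputs such that, for a drawn from π,

Pr[b ∈ M_a ∪ C_a] ≥ δ for every relevant b.

Let A_0 consist of the inputs b with Pr[b ∈ C_a] ≥ δ/2. Let B_0 consist of the other relevant inputs. These satisfy Pr[b ∈ M_a] ≥ δ/2.

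Take a maximal family of disjoint pairs b_i ∧ b′_i in A_0, say k pairs. Draw a and a′ independently from π. The expected number of indices i with b_i ∈ C_a and b′_i ∈ C_{a′} is at least kδ²/4. The corresponding pairs are disjoint links from C_a to C_{a′}, so k ≤ 4λ/δ². Dually, a maximal family of disjoint ∨-pairs in B_0 has at most 4λ/δ² members.

Let K consist of the inputs in these two families. Let B = B_0∖K, and let A contain all remaining inputs. By maximality, this is a decomposition, and

|K| ≤ 16λ/δ² = 64λβ⁴ ≤ 2^{430λ}.

For the other inequality, take an optimal decomposition. Call an input of a term *exceptional* in it if the term is a minterm and the input is in A, or the term is a maxterm and the input is in B. Each term has at most one exceptional input. In a link z_1,…,z_r that avoids K, each z_i is exceptional in T_{i−1} or in T_i. There are only r−1 inner terms, so the link contains the exceptional input of an end term. Hence at most two of a family of disjoint links avoid K, and λ ≤ d+2.

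(End of proof.)

**Theorem 3.** Let 0 < e < 1/2.

(a) Let 𝒩 be a recursively enumerable class of nets. If its defect is bounded, IS(𝒩) is in P. Otherwise IS(𝒩) is W[1]-hard with the size of the net as parameter, and so is not in P unless FPT = W[1].

(b) Under ETH there are constants c, c′ > 0 such that every net satisfies

c′ log(d+1) − c ≤ τ ≤ d + c.

The lower bounds also hold for the refinement version.

**Proof**

The upper bounds are Theorem 1.

Take two disjoint links from T to T′. Following one forward and the other backward gives an alternating cycle. The first inputs of the two links are consecutive on it, so T reads the cycle. Every net thus has ⌊λ/2⌋ disjoint alternating cycles read by one term, and Lemma 3 applies with H complete. Part (b) follows from (1) and Theorem 2.

For (a), suppose that the defect is unbounded. By Theorem 2, so is the linkage. Given q, enumerate 𝒩 until a net with λ ≥ 2q appears. This search depends only on q. Lemma 3 then reduces the q-Clique problem to IS for this net. Clique is W[1]-hard (Downey and Fellows [5]).

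(End of proof.)

**Example.** The exponential in Theorem 2 and the logarithm in Theorem 3 are both necessary. Take 2k *address* inputs, and a private triple of inputs for each k-subset S of them. Let F be 1 if more than k address inputs are 1, or if exactly those in S are 1 and at least two inputs in the triple of S are 1.

The minterms are the (k+1)-sets of address inputs, and the sets consisting of some S and two inputs of its triple. The maxterms are the same, except that S is replaced by its complement among the address inputs. Terms have at most k+2 inputs, so λ ≤ k+2. Any two inputs of a triple satisfy both ∧ and ∨, so K must meet every triple, and d ≥ 2^k.

On the other hand, once the address strengths are chosen, each condition given by (F1) involves at most one triple. The triples can then be searched separately. Hence τ ≤ 2k + O(1).

## 6. Inference trees

We write trees without one-input boxes and with adjacent boxes of the same type merged. *Pruning* deletes some inputs, together with the boxes left empty, and restores this form.

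At a MAX root, the minterms are those of the subtrees, and each maxterm is a union of one maxterm from each subtree. A MIN root is dual. Induction gives the following familiar facts (Corneil et al. [3]; Karchmer et al. [10]).

- Two inputs satisfy a ∧ b if their paths first meet at a MIN box, and a ∨ b if they first meet at a MAX box. They never satisfy both. These relations determine the tree and are preserved by pruning.
- An *∧-clique*, that is, a set of pairwise ∧-related inputs, lies in a minterm. A ∨-clique lies in a maxterm.
- A minterm and a maxterm share exactly one input.
- There are no four inputs whose ∧-pairs form exactly a path of three edges.

**Theorem 4.** Let a tree have n inputs, largest minterm of size μ, and largest maxterm of size ν. Then d = n + 1 − μ − ν. If 0 < e < 1/2 and ETH holds, there are constants c, c′ > 0 such that every tree satisfies

c′d − c ≤ τ ≤ d + c.

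The lower bound also holds for the refinement version.

**Proof**

A partition is a decomposition exactly when A lies in a maxterm and B lies in a minterm. The largest possible size of A ∪ B is thus μ + ν − 1, which gives the formula.

Call four inputs a *quad* if their ∧-pairs, or their ∨-pairs, are exactly two disjoint pairs. A quad is the input set of MAX(MIN(a,b), MIN(a′,b′)) or of its dual. It has defect 1. It carries two alternating cycles of length four, and any two of its inputs are consecutive on at least one of them.

Take a maximal family of disjoint quads, say q of them, and prune them away. No remaining box is fed by two boxes, since this would give another quad. What remains is therefore empty or a chain, and d ≤ 4q.

Call two quads *joined* if some term contains two inputs of each. We claim that there is an absolute constant ρ such that among any ρ disjoint quads, two are joined.

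Order the quads, and number the inputs in each from 1 to 4. Color each pair of quads by the pattern of relations on its eight inputs. For large ρ, Ramsey's theorem gives three quads whose three pairs have the same color. They have the same internal pattern. For each of the four positions, the three inputs in that position form an ∧-clique or a ∨-clique. This splits the positions into two classes.

Since a quad has positive defect, either two positions of the first class are ∧-related, or two of the second are ∨-related. By duality, assume the former. We then have ∧-cliques {a_1,a_2,a_3} and {b_1,b_2,b_3} with a_i ∧ b_i, where the index names the quad.

If a_1 ∨ b_2, then a_i ∨ b_j for all i < j. The ∧-pairs of a_1, a_2, b_2, b_3 then form a path of three edges, which is impossible. So a_1 ∧ b_2, and symmetrically b_1 ∧ a_2. Thus {a_1,b_1,a_2,b_2} is an ∧-clique, which proves the claim.

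If q ≥ ρ, averaging over sets of ρ quads shows that at least a fraction 2/ρ² of all pairs are joined. Choose one of the two cycles in each quad at random. For a joined pair, the two chosen cycles are read by a common term with probability at least 1/4. For some choice, Lemma 3 therefore applies to a graph H of average degree at least (q−1)/(2ρ²).

The lower bound now follows from (1) and q ≥ d/4. Trees with q < ρ are covered by the constant c. The upper bound is Theorem 1.

(End of proof.)

For classes closed under pruning, we obtain NP-Completeness and can include exact fitting. Define

X_r = MIN(MAX(a_1,…,a_r), MAX(b_1,…,b_r)),

Y_r = MAX(MIN(a_1,b_1),…,MIN(a_r,b_r)),

and let X′_r and Y′_r be their duals. Trees are considered up to renaming of inputs.

**Theorem 5.** Let 0 ≤ e < 1/2, and let 𝒯 be a class of trees closed under pruning. If 𝒯 contains all members of one of the four families X, Y, X′, Y′, then IS(𝒯) is NP-Complete. Otherwise it is in P.

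**Proof**

(A) *Hardness.* Call strength 1 *high* and strength 3/4 *low*. We first give cases that require a high strength in a subset S of a maxterm C, or a low strength in a subset S of a minterm M. Every fitting vector will meet the requirements, and every vector in {3/4,1}ⁿ that meets them will fit.

For e > 0, use Lemma 2 together with the clauses s_i ≥ 3/4. For e = 0, use the following cases.

- To require a high strength, let x be 1/2 on S, 0 on C∖S, and 1 elsewhere. Let y = 1/2.
- To require a low strength, let x be 1/2 on S, 1 on M∖S, and 0 elsewhere. Let y = 3/8. Add also the case obtained by taking S = M, which forces all strengths in M to be at least 3/4.

The asserted properties follow from (F1).

We now follow Valtorta [14] in reducing from Monotone 3-Satisfiability (Garey and Johnson [7]). Let the formula have r variables. In X_r and Y_r, each {a_i,b_i} is a minterm, while {a_1,…,a_r} and {b_1,…,b_r} are maxterms. Require a low strength in every pair {a_i,b_i}. For each positive clause, require a high strength among its a_i. For each negative clause, require one among its b_i.

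Given a fitting vector, make variable i true exactly when a_i is high. This satisfies the formula. Given a satisfying assignment, make a_i high and b_i low for true variables, and do the reverse for false ones. This fits the cases. For the dual families, exchange "high" and "low".

(B) *Tractability.* If 𝒯 contains none of the four families entirely, closure under pruning gives an r such that 𝒯 omits X_r, Y_r, X′_r, and Y′_r. We bound the defect in terms of r.

There is a number g = g(r) such that any g disjoint pairs a_i ∧ b_i in a tree of 𝒯 contain an ∧-clique of size r among their inputs. Indeed, Ramsey's theorem gives 2r pairs for which the relations between pair i and pair j are the same for all i < j. If neither the a_i nor the b_i form an ∧-clique, both form ∨-cliques. If then a_i ∧ b_j for all i < j, or for all i > j, pruning gives X_r. Otherwise it gives Y_r.

Since X′_r is omitted, at most one subtree feeding a MAX box contains g disjoint ∧-pairs. Dually, at most one subtree feeding a MIN box contains g disjoint ∨-pairs. Walk from the root to an input, entering this special subtree whenever it exists.

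Consider the subtrees that hang off this path at MAX boxes. Inputs in different ones are ∨-related. Since Y_r is omitted, fewer than r of these subtrees contain an ∧-pair. Each contains fewer than g disjoint ∧-pairs. Removing a maximal family of such pairs from each deletes at most 2rg inputs and leaves a ∨-clique A.

Dually, deleting at most 2rg inputs from the subtrees at MIN boxes leaves an ∧-clique B. Counting the input at the end of the path, d ≤ 4rg + 1. Theorem 1 applies.

(End of proof.)

## 7. Conclusions

### 7.1. Related work

The closest work is Valtorta [14]. It supplies the model, the hardness of the trees X_r, and an algorithm for trees when the winner at every box is given for every case. Valtorta and Loveland [15] prove analogous hardness results for belief networks. These papers exhibit particular hard topologies, and we know of no earlier classification of all of them. Ten Cate [12] classifies fitting problems by the connectives allowed in an unknown Boolean formula. Here the formula is known and its numerical parameters are not.

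Theorem 3(a) has the form of the theorem of Grohe [8] on constraint satisfaction with restricted structure, and uses the same enumeration device. The boundary is different. A single MAX box puts all its inputs into one term, yet has defect 0, so treewidth does not govern our problem.

The algorithm of Section 3 combines backdoor sets (Williams et al. [16]), propagation on ordered domains (Jeavons and Cooper [9]), and the look-ahead method that solves renamable Horn formulas without finding the renaming (Schlipf et al. [11]). The case K = ∅ of Lemma 1 is essentially the monotone case of the characterization of decision lists by Eiter et al. [6]. The use of alternating four-cycles as obstructions comes from threshold graphs (Chvátal and Hammer [2]).

Theorem 2 concerns a clutter and its blocker. Set-pair arguments bound the number of relevant inputs exponentially in the size of the largest term (Tuza [13]), whereas Theorem 2 allows terms of any size. Step 1 of Lemma 4 is the usual probabilistic set-pair argument. Step 2 adapts the passage to a spread subfamily used for sunflowers (Alweiss et al. [1]). Yolov [17] uses the exclusion of matchings, our Y_r, for a different purpose, namely to bound the size of a blocker.

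### 7.2. Summary of results

For MIN/MAX nets with input strengths and a fixed tolerance 0 < e < 1/2, bounded defect characterizes the tractable recursively enumerable classes, unless FPT = W[1]. Good estimates do not move this boundary.

For a tree, the engineer of the introduction can compute d = n + 1 − μ − ν in one pass. Under ETH, trying all candidate values for d suitably chosen strengths is then optimal up to constants in the exponent. For classes of trees closed under pruning, Valtorta's family and three others, all of depth two, account for all NP-Hardness, even with exact cases.

### 7.3. Directions for future work

The lower bounds in Theorems 3 and 4 use a positive tolerance to express inequalities. For e = 0 we have classified only the classes of trees closed under pruning, and the general boundary may be different. Nets that are not trees and have strengths on internal lines also remain to be classified, as do nets with several outputs or with probabilistic sums. Finally, the defect determines the exponent of a general net only up to an exponential. It would be useful to have a measure that determines it within a constant factor.
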